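\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Independent Caching of Multi-Chunk Files\\
in Sparse and Dense Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caches are placed according to a Poisson process, and a client reaches $x$ of them on average. Each cache chooses its content independently, subject to an average capacity constraint. Avrachenkov, Bai and Goseling found the policy with the smallest miss probability for files of one chunk. We treat files of any number $N$ of chunks, each file being coded separately. We prove a lower bound on the miss probability that holds for all parameters. It shows that a file whose budget is at most one chunk per cache is best stored either whole or one coded chunk at a time. From this we obtain the optimal policy in closed form in two ranges. If $x\le 2.5128\ldots$, storing whole files is optimal for every $N$, and this constant is sharp. If the capacity in chunks is at most half the number of files, and $x$ is at least $3N$ plus a logarithmic term in the popularities, then the most popular files are stored as single chunks and the others whole or not at all. For the remaining parameters we give an explicit policy that meets the bound with at most twice the capacity. The main tool is a sharp inequality for compound Poisson sums with a given mean and a bounded total rate.
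\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study how a catalog of $L$ files should be stored in wireless caches that are scattered over the plane. A client asks for file $i$ with probability $p_i$ and collects data from all caches within its range. The number of these caches is Poisson with mean $x$. Each file consists of $N$ chunks, caches hold coded chunks, and a miss occurs if the client collects fewer than $N$ of them. The aim is to minimize the miss probability when a cache holds at most $C$ chunks on average.

This model is due to Avrachenkov, Bai and Goseling~\cite{ABG}. For $N=1$ they let every cache store file $i$ independently with probability $q_i$, and they show that the optimal $q_i$ is a truncated logarithm of $p_i$ \cite[Theorem~3]{ABG}. For $N>1$ they optimize over deterministic allocations that are the same in all caches, and they leave the randomized problem for future work.

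Let us explain what changes when $N>1$. The decision for each file is now a probability distribution on $\{0,\dots,N\}$, and the objective is not convex. Two distributions stand out. In the \emph{whole-file} allocation a cache holds either all of the file or nothing. In the \emph{single-chunk} allocation it holds either one coded chunk or nothing. If the client sees $\mu$ chunks of the file on average, their miss probabilities are $e^{-\mu/N}$ and $e^{-\mu}\sum_{n<N}\mu^n/n!$. We prove that, for every $N$ and every $\mu$, no distribution does better than the smaller of the two. When $\mu>x$ the single-chunk allocation is not available, and we prove a stronger bound in which even splitting over all caches takes its place.

These bounds reduce the problem to one variable per file. We solve the reduced problem by a formula that extends the one in~\cite{ABG}. The formula is optimal whenever the probabilities it prescribes are at most one. This is guaranteed if $2C\le L$ and $x\ge 3N+2\log(p_1/p_{\lceil 2C\rceil})$. We also solve the problem for $x\le 2.5128\ldots$, where coding turns out to give no gain. None of these results is asymptotic. For other parameters we do not determine the optimum in general, but our lower bound is met by an explicit policy of capacity at most $2C$.

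The paper is organized as follows. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:single} proves the compound Poisson inequality and applies it to one file. Section~\ref{sec:average} treats the whole catalog. Section~\ref{sec:numerical} contains two examples, and Section~\ref{sec:disc} lists what remains open.

\section{Related work}
\label{sec:related}

The closest results are \cite[Theorem~3]{ABG} and the theorem of B{\l}aszczyszyn and Giovanidis~\cite{BG}. The latter allows any distribution for the number of caches in range, and shows how to meet a capacity constraint in every cache. Both concern files that are stored whole. Coded and uncoded storage of one file in the plane are compared in~\cite{AAG}. Placements that depend on the positions of the caches are studied in~\cite{MAA,BH}; they lie outside the class considered here.

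Spreading one coded file over randomly accessed nodes is known as the storage allocation problem~\cite{SRFS,LDH}. Its link with Samuels' conjecture on sums of independent nonnegative variables is described in~\cite{AFHRRS}. Proofs of Feige's conjecture~\cite{Fu,NW}, of Samuels' conjecture~\cite{Ling} and of the sharp bound for a fixed number of identically distributed summands~\cite{CSW} appeared in 2026. By a Poisson limit, the last two imply that the whole-file allocation is optimal for $\mu\le N$, so that case of our inequality is not new. For $\mu>N$ they give no information, because a deterministic sum with that mean never causes a miss. This is the only range in which coding can help, and we are not aware of an earlier sharp bound for it. Our proof does not use the results just cited.

Some of our tools have known sources. The incomplete Gamma function, as a function of its first argument, is the continuous Poisson distribution of~\cite{Ilienko}. Differentiation in that argument by means of the Gamma process is used in~\cite{AJ}, and monotonicity along rays is studied in~\cite{Choj}. Our deformation argument is in the spirit of van Zwet's comparison of distributions by convex transformations~\cite{vZ}. The sorting and Lagrange multiplier steps in Section~\ref{sec:average} follow~\cite{ABG}.

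\section{Model and Notation}
\label{sec:model}

The caches form a homogeneous Poisson process of density $\lambda$ in the plane. A client reaches those within distance $r$, and we put $x=\lambda\pi r^2$. The request probabilities satisfy $p_1\ge\dots\ge p_L>0$. Files are coded separately, and we use the idealization of random linear coding made in~\cite{ABG}.

\begin{assumption}
A client recovers a file if and only if the caches in its range hold at least $N$ coded chunks of that file in total.
\end{assumption}

A \emph{policy} is the law of a random vector $(n_1,\dots,n_L)\in\{0,\dots,N\}^L$. Each cache draws its own copy, independently of the other caches and of all positions, and stores $n_i$ coded chunks of file $i$. Let $S_i$ be the number of chunks of file $i$ in range of the client, let $\Pe(i)=\Pr\{S_i<N\}$, and let $c_i=\E n_i$.

\begin{problem}\label{pb:main}
Over all policies,
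\[
\min\ \sum_{i=1}^L p_i\Pe(i)\qquad\text{subject to}\qquad\sum_{i=1}^L c_i\le C.
\]
\end{problem}

We write $P^*(C)$ for the optimal value, where $C>0$. The case $N=1$ is Problem~3 of~\cite{ABG}, and the deterministic allocations of that paper are policies as well.

We denote by $\Pi_y$ a Poisson variable with mean $y$, independent of everything else. A \emph{compound Poisson sum} is a finite sum $\sum_h l_h\Pi_{y_h}$ of independent terms, with distinct \emph{jump sizes} $l_h>0$ and with $y_h>0$. Its \emph{total rate} is $\sum_h y_h$. The empty sum is allowed. By Poisson thinning, $S_i$ is such a sum, with mean $xc_i$ and total rate
\begin{equation}\label{eq:rate}
x\Pr\{n_i>0\}\le x\min\{c_i,1\}.
\end{equation}

For $a,y>0$ let
\[
g(a,y)=\frac{y^{a-1}e^{-y}}{\Gamma(a)},\qquad Q(a,y)=\int_y^\infty g(a,u)\,du .
\]
We put $Q(a,0)=1$ for $a>0$, and $Q(a,y)=0$ for $a\le0$. Then $Q$ is continuous on $\mathbb{R}\times(0,\infty)$, and $Q(n,y)=\Pr\{\Pi_y<n\}$ for integers $n$. Finally, $\log^+v=\max\{\log v,0\}$.

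\section{Allocation of a Single File}
\label{sec:single}

Subsection~\ref{ssec:gamma} collects properties of $Q$. Subsection~\ref{ssec:cp} proves the inequality for compound Poisson sums, and Subsection~\ref{ssec:structure} translates it to caching.

\subsection{The incomplete Gamma function}\label{ssec:gamma}

For $a,y>0$ define
\[
\rho(a,y)=\frac{\partial_aQ(a,y)}{g(a,y)},\qquad
\theta(a,y)=\partial_a\frac{1}{\rho(a,y)} .
\]

\begin{lemma}\label{lem:rho}
The function $\rho$ is positive, and the following hold.
\begin{enumerate}
\item[(i)] For fixed $y$, the function $1/\rho(a,y)$ is concave in $a$, and $\theta(a,y)>0$.
\item[(ii)] For fixed $m>0$, the function $\rho(a,ma)$ is decreasing in $a$. It exceeds $m$ if $m\le1$.
\item[(iii)] On any compact interval of positive $a$, the function $Q(a,ma)$ attains its minimum at an endpoint. It is increasing if $m\le 1$.
\item[(iv)] If $a,y\le1$, then $\theta(a,y)\ge\big[25y(1+\log(1+1/y))\big]^{-1}$.
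\end{enumerate}
\end{lemma}

\begin{proof}
Shape parameters of independent Gamma variables add, so
\[
Q(a+\varepsilon,y)-Q(a,y)=\int_0^y g(a,t)\,Q(\varepsilon,y-t)\,dt .
\]
As $\varepsilon\downarrow0$, the ratio $Q(\varepsilon,v)/\varepsilon$ tends to
\[
E_1(v)=\int_v^\infty\frac{e^{-u}}{u}\,du=e^{-v}\int_0^\infty\frac{e^{-u}}{u+v}\,du,
\]
and for $\varepsilon\le1$ it is at most $2(E_1(v)+1)$. Dominated convergence and the substitution $t=yw$ give
\begin{equation}\label{eq:rho}
\rho(a,y)=\int_0^\infty\!\!\int_0^1\frac{w^{a-1}e^{-u}}{1-w+u/y}\,dw\,du
=\sum_{k=0}^\infty\frac{b_k}{a+k},
\end{equation}
where $b_k=\int_0^\infty e^{-u}(1+u/y)^{-k-1}du>0$. The series comes from expanding in powers of $w$. It converges because $b_k\le y/k$ for $k\ge1$.

The series shows that $\partial_a\rho<0$. By the Cauchy--Schwarz inequality,
\[
2(\partial_a\rho)^2=2\Big(\sum_k\frac{b_k}{(a+k)^2}\Big)^2
\le\sum_k\frac{b_k}{a+k}\sum_k\frac{2b_k}{(a+k)^3}=\rho\,\partial_a^2\rho .
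\]
This says that $\partial_a^2(1/\rho)\le0$, which proves (i).

The substitution $w=e^{-v/a}$ in~\eqref{eq:rho} gives
\[
\rho(a,ma)=\int_0^\infty\!\!\int_0^\infty\frac{e^{-u-v}}{a(1-e^{-v/a})+u/m}\,dv\,du .
\]
The denominator increases with $a$. For $m\le1$ it is less than $(u+v)/m$, and $e^{-u-v}/(u+v)$ has integral one. This proves (ii). The derivative of $Q(a,ma)$ is $g(a,ma)(\rho(a,ma)-m)$. By (ii) it can change sign only from positive to negative, and it is positive if $m\le1$. This proves (iii).

Let $a,y\le1$. Jensen's inequality gives $b_0\ge y/(1+y)\ge y/2$. Hence $a\rho\le b_0+\sum_{k\ge1}y/k^2\le5b_0$, and
\[
\theta=-\frac{\partial_a\rho}{\rho^2}\ge\frac{b_0}{(a\rho)^2}\ge\frac1{25b_0}.
\]
Splitting the integral for $b_0$ at $u=1$ gives $b_0\le y(\log(1+1/y)+1)$, and (iv) follows.
\end{proof}

\begin{lemma}\label{lem:merge}
For all real $a$ and all $y,t>0$,
\[
\Pr\{\Pi_y<a\}\ge Q(a,y)\qquad\text{and}\qquad \E\,Q(a-\Pi_t,y)\ge Q(a,y+t).
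\]
\end{lemma}

\begin{proof}
The first probability equals $Q(\lceil a\rceil,y)$, and $Q$ is nondecreasing in its first argument. For the second inequality we use
\begin{equation}\label{eq:diff}
Q(b,z)-Q(b-1,z)\le-\partial_zQ(b,z)\qquad(b\in\mathbb{R},\ z>0).
\end{equation}
Both sides equal $g(b,z)$ if $b\ge1$, and both vanish if $b\le0$. If $0<b<1$, then \eqref{eq:diff} reads $Q(b,z)\le g(b,z)$, which holds because $u^{b-1}$ is decreasing in $u$.

Now consider $\E\,Q(a-\Pi_s,y+t-s)$ for $0\le s\le t$. It is a finite sum. With $b=a-\Pi_s$ and $z=y+t-s$, its derivative in $s$ is
\[
\E\big[Q(b-1,z)-Q(b,z)-\partial_zQ(b,z)\big]\ge0 .
\]
Comparing $s=t$ with $s=0$ completes the proof.
\end{proof}

\subsection{An inequality for compound Poisson sums}\label{ssec:cp}

All our lower bounds rest on the next theorem.

\begin{theorem}\label{th:cp}
Let $T>0$, $m>0$ and $j\ge1$ be real numbers. Let $S$ be a compound Poisson sum with mean $mT$ and total rate at most $jm$. Then
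\[
\Pr\{S<T\}\ge\min\{e^{-m},\,Q(j,jm)\}.
\]
If $j$ is an integer, one of the sums $T\,\Pi_m$ and $(T/j)\Pi_{jm}$ attains the bound.
\end{theorem}

In the proof, the term with the smallest jump size is replaced by the function $Q$. We then lower the rate of this term and shrink all other jumps, in a way that never increases the failure probability. When the next jump size meets the smallest one, the two terms merge.

\begin{proof}
The last statement is immediate. Let $\kappa$ be the minimum in the theorem, and let $m_0=\log(1/\kappa)\ge m$. If the total rate is at most $m_0$, then $\Pr\{S=0\}\ge\kappa$ and we are done. So assume that the total rate lies in $(m_0,jm]$.

For $Y>0$ the function $Q(\cdot,Y)$ increases strictly from $0$ to $1$ on $(0,\infty)$. Define $A(Y)$ by $Q(A(Y),Y)=\kappa$. Then $A(m_0)=1$, and implicit differentiation gives
\begin{equation}\label{eq:Aprime}
A'(Y)=\frac1{\rho(A(Y),Y)} .
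\end{equation}
If $m_0\le Y\le jm$, then $1\le Y/m\le j$, so $Q(Y/m,Y)\ge\kappa$ by Lemma~\ref{lem:rho}(iii). Therefore
\begin{equation}\label{eq:ray}
A(Y)\le Y/m\qquad(m_0\le Y\le jm).
\end{equation}

\medskip\noindent\emph{Claim.} Let $X$ be a compound Poisson sum with total rate $t\ge0$ and all jump sizes at least $1$. Let $y>0$ satisfy $m_0\le y+t\le jm$. Then
\begin{equation}\label{eq:claim}
\E\,Q\Big(A(y+t)+\frac{\E X-t}{m}-X,\ y\Big)\ge\kappa .
\end{equation}

\medskip
The claim implies the theorem. Rescale $S$ and $T$ so that the smallest jump size is $1$, and write $S=\Pi_y+X$. By~\eqref{eq:ray},
\[
T=\frac{y+\E X}{m}\ge A(y+t)+\frac{\E X-t}{m}.
\]
Lemma~\ref{lem:merge} and~\eqref{eq:claim} then give $\Pr\{S<T\}\ge\E\,Q(T-X,y)\ge\kappa$.

We prove the claim by induction on the number of jump sizes of $X$. If $X=0$, it is the definition of $A$. Otherwise let $l\ge1$ be the smallest jump size. For $z\in(0,y]$ with $z+t\ge m_0$, put
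\[
a(z)=A(z+t)-\frac tm,\qquad a^*(z)=\frac{z}{z+t}\,A(z+t),
\]
\[
\beta(z)=\exp\Big(-\int_z^y\theta(a^*(u),u)\,du\Big).
\]
By~\eqref{eq:ray} we have $a(z)\le a^*(z)$ and $0<a^*(z)\le z/m$. For each realization of $X$ define
\[
\xi(z)=a(z)+\beta(z)\Big(\frac{\E X}{m}-X\Big)
=A(z+t)+\frac{\E[\beta(z)X]-t}{m}-\beta(z)X .
\]
The left side of~\eqref{eq:claim} is $\E\,Q(\xi(y),y)$.

We show that $Q(\xi(z),z)$ is nondecreasing in $z$. The points $(a^*(z),z)$ and $(A(z+t),z+t)$ lie on one ray from the origin, and the first is closer to the origin. So~\eqref{eq:Aprime} and Lemma~\ref{lem:rho}(ii) give $A'(z+t)\ge1/\rho(a^*(z),z)$. Wherever $\xi(z)>0$, it follows that
\begin{align*}
\xi'(z)&=A'(z+t)+\theta(a^*(z),z)\,\big(\xi(z)-a(z)\big)\\
&\ge\frac1{\rho(a^*(z),z)}+\theta(a^*(z),z)\,\big(\xi(z)-a^*(z)\big)
\ \ge\ \frac1{\rho(\xi(z),z)} .
\end{align*}
The last step holds because the concave function $1/\rho(\cdot,z)$ lies below its tangent at $a^*(z)$. At such $z$,
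\[
\frac{d}{dz}Q(\xi(z),z)=g(\xi(z),z)\,\big(\rho(\xi(z),z)\,\xi'(z)-1\big)\ge0 .
\]
Thus $Q(\xi(z),z)$ is continuous and nonnegative, and has a nonnegative derivative wherever it is positive. Hence it is nondecreasing.

Decrease $z$ from $y$ to the first value $z_0$ at which $z_0+t=m_0$ or $\beta(z_0)l=1$. We allow $z_0=y$. Such a $z_0>0$ exists. This is clear if $t<m_0$. If $t\ge m_0$, then Lemma~\ref{lem:rho}(iv) applies to $(a^*(z),z)$ for all small $z$. Its lower bound is not integrable at $0$, so $\beta(z)\to0$ as $z\downarrow0$.

The sum $X_0=\beta(z_0)X$ has total rate $t$ and jump sizes at least $1$. By the monotonicity just proved, it remains to show that $\E\,Q(\xi(z_0),z_0)\ge\kappa$.

Suppose first that $z_0+t=m_0$. The event $X=0$ has probability $e^{-t}$, and on it $\xi(z_0)=1+(\E X_0-t)/m\ge1$. Hence
\[
\E\,Q(\xi(z_0),z_0)\ge e^{-t}Q(1,z_0)=e^{-t-z_0}=\kappa .
\]

Suppose next that $\beta(z_0)l=1$. Then $X_0=\Pi_s+X_1$ for some $s>0$, where $X_1$ has one jump size fewer and total rate $t_1=t-s$. Put $y_1=z_0+s$. We have $y_1+t_1=z_0+t\in[m_0,jm]$ and $\E X_1-t_1=\E X_0-t$. Lemma~\ref{lem:merge}, applied conditionally on $X_1$, gives
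\[
\E\,Q(\xi(z_0),z_0)\ge\E\,Q\Big(A(y_1+t_1)+\frac{\E X_1-t_1}{m}-X_1,\ y_1\Big).
\]
The right side is at least $\kappa$ by the induction hypothesis.
\end{proof}

\subsection{Structure of the optimal allocation}\label{ssec:structure}

For $0\le c\le N$ let
\[
\varphi(c)=
\begin{cases}
\min\{e^{-xc/N},\,Q(N,xc)\},&\text{if }c\le1,\\[2pt]
\min\{e^{-xc/N},\,Q(N/c,x)\},&\text{if }c\ge1.
\end{cases}
\]

\begin{theorem}\label{th:single}
For all $N$ and $x$, every policy satisfies $\Pe(i)\ge\varphi(c_i)$. For a given mean $c_i=c$, the bound is attained in each of the following cases:
\begin{enumerate}
\item[(a)] $\varphi(c)=e^{-xc/N}$, by the whole-file allocation;
\item[(b)] $c\le1$, by the whole-file or the single-chunk allocation;
\item[(c)] $c$ is an integer dividing $N$, by the whole-file allocation or by storing $c$ chunks in every cache.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $c=0$ is trivial. Otherwise apply Theorem~\ref{th:cp} to $S_i$ with $T=N$, $m=xc/N$ and $j=N/\max\{c,1\}$. Then $jm=x\min\{c,1\}$, so the condition on the total rate is~\eqref{eq:rate}.

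Storing the whole file with probability $c/N$ gives $e^{-xc/N}$. Storing one chunk with probability $c\le1$ gives $Q(N,xc)$. Storing $c$ chunks everywhere, with $c$ dividing $N$, gives $Q(N/c,x)$.
\end{proof}

\section{Average Capacity Constraints}
\label{sec:average}

We now divide the capacity among the files. We first give bounds for all parameters, and then solve Problem~\ref{pb:main} exactly in dense and in sparse networks.

\subsection{Reduction to one variable per file}

Theorem~\ref{th:single} leads to the following problem, whose optimal value we call $\Phi(C)$.

\begin{problem}\label{pb:sep}
\[
\min\ \sum_{i=1}^Lp_i\varphi(c_i)\qquad\text{subject to}\qquad\sum_{i=1}^Lc_i\le C,\quad 0\le c_i\le N .
\]
\end{problem}

\begin{corollary}\label{cor:all}
For all parameters, $P^*(2C)\le\Phi(C)\le P^*(C)$. If Problem~\ref{pb:sep} has a minimizer in which every $c_i$ falls under (a), (b) or (c) of Theorem~\ref{th:single}, then $P^*(C)=\Phi(C)$.
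\end{corollary}

\begin{proof}
Only the first inequality is not immediate from Theorem~\ref{th:single}. Take a minimizer of Problem~\ref{pb:sep}, and use the allocations of Theorem~\ref{th:single} for the files that fall under (a) or (b). Any other file has $c_i>1$ and $\varphi(c_i)=Q(N/c_i,x)$. Put $h=\lfloor N/c_i\rfloor$, so that $1\le h\le N-1$, and store $\lceil N/h\rceil$ chunks of the file in every cache. Its miss probability is at most $Q(h,x)\le\varphi(c_i)$, and
\[
\Big\lceil\frac Nh\Big\rceil\le\frac{N+h-1}{h}\le\frac{2N}{h+1}<2c_i .
\]
The middle inequality is equivalent to $(h-1)(N-h-1)\ge0$.
\end{proof}

\subsection{Optimal solution in dense networks}

Let $N\ge2$, and put $\psi(\mu)=\min\{e^{-\mu/N},Q(N,\mu)\}$. Theorem~\ref{th:cp} with $j=N$, together with~\eqref{eq:rate}, shows that every policy satisfies
\begin{equation}\label{eq:psi}
\Pe(i)\ge\psi(xc_i).
\end{equation}

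\begin{lemma}\label{lem:cross}
There is a number $\mu_N\in(N,2N)$ such that $e^{-\mu/N}<Q(N,\mu)$ for $0<\mu<\mu_N$, and $e^{-\mu/N}>Q(N,\mu)$ for $\mu>\mu_N$.
\end{lemma}

\begin{proof}
The ratio $Q(N,\mu)/g(N,\mu)=\int_0^\infty(1+u/\mu)^{N-1}e^{-u}du$ is strictly decreasing in $\mu$. So $\log Q(N,\mu)+\mu/N$ is strictly concave, and it vanishes at $0$. It is positive at $\mu=N$, since $Q(N,N)>Q(1,1)$ by Lemma~\ref{lem:rho}(iii). Next, $Q(2,4)=5e^{-4}<e^{-2}=Q(1,2)$, so the same lemma forces $Q(N,2N)\le Q(2,4)<e^{-2}$. The function is therefore negative at $\mu=2N$.
\end{proof}

The density $g(N,\cdot)$ decreases on $[N-1,\infty)$. For $0<v\le g(N,N-1)$, let $G(v)$ be the solution $\mu\ge N-1$ of $g(N,\mu)=v$. In terms of the lower branch of the Lambert function,
\[
G(v)=-(N-1)\,W_{-1}\Big(-\frac{((N-1)!\,v)^{1/(N-1)}}{N-1}\Big).
\]
For larger $v$ let $G(v)=N-1$. For each $k\in\{0,\dots,L\}$ with $k(N-1)\le Cx$, define
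\begin{equation}\label{eq:q}
q_i^{(k)}=
\begin{cases}
\dfrac1x\,G\Big(\dfrac{\nu_k}{p_ix}\Big),&\text{if }i\le k,\\[10pt]
\dfrac1x\log^+\dfrac{p_ix}{N\nu_k},&\text{if }i>k,
\end{cases}
\end{equation}
where $\nu_k>0$ is chosen so that
\[
\sum_{i\le k}q_i^{(k)}+N\sum_{i>k}q_i^{(k)}=C .
\]
Such a $\nu_k$ exists. Indeed, the left side is continuous in $\nu_k$, tends to infinity as $\nu_k\downarrow0$, and equals $k(N-1)/x$ for large $\nu_k$. Let
\[
V_k=\sum_{i\le k}p_iQ\big(N,xq_i^{(k)}\big)+\sum_{i>k}p_ie^{-xq_i^{(k)}} .
\]

\begin{theorem}\label{th:dense}
Let $N\ge2$, let $\bar k$ minimize $V_k$, and let $\bar q=q^{(\bar k)}$. Then $P^*(C)\ge V_{\bar k}$. If $\bar q_i\le1$ for all $i$, then $P^*(C)=V_{\bar k}$ and the following policy is optimal:
\begin{itemize}
\item for $i\le\bar k$, store one coded chunk of file $i$ with probability $\bar q_i$;
\item for $i>\bar k$, store all of file $i$ with probability $\bar q_i$.
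\end{itemize}
The condition on $\bar q$ holds whenever
\begin{equation}\label{eq:dense}
2C\le L\qquad\text{and}\qquad x\ge3N+2\log\frac{p_1}{p_{\lceil2C\rceil}} .
\end{equation}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:relax}
\sum_ip_i\psi(u_i)\ge V_{\bar k}\qquad\text{whenever }u_i\ge0\text{ and }\sum_iu_i\le Cx .
\end{equation}
Since $\psi$ is decreasing, sorting the $u_i$ in nonincreasing order does not increase the left side. Assume that they are sorted, and let $k$ be the number of indices with $u_i>\mu_N$. Then $k(N-1)\le Cx$. By Lemma~\ref{lem:cross}, $\psi(u_i)=Q(N,u_i)$ for $i\le k$, and $\psi(u_i)=e^{-u_i/N}$ for $i>k$.

For $i\le k$, the function $p_iQ(N,u)+\nu_ku/x$ is convex on $u\ge N-1$, and it is minimized there at $u=xq_i^{(k)}$. For $i>k$, the function $p_ie^{-u/N}+\nu_ku/x$ is minimized on $u\ge0$ at $u=Nxq_i^{(k)}$. Summing over $i$ gives
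\[
\sum_ip_i\psi(u_i)+\frac{\nu_k}{x}\sum_iu_i\ge V_k+\nu_kC ,
\]
and~\eqref{eq:relax} follows. Taking $u_i=xc_i$ and using~\eqref{eq:psi}, we get $P^*(C)\ge V_{\bar k}$. If all $\bar q_i\le1$, the stated policy is feasible and has miss probability $V_{\bar k}$, so it is optimal.

Now assume~\eqref{eq:dense}. Put $\bar u_i=x\bar q_i$ for $i\le\bar k$, and $\bar u_i=Nx\bar q_i$ for $i>\bar k$. The $i$-th term of $V_{\bar k}$ is at least $p_i\psi(\bar u_i)$, so by~\eqref{eq:relax} it equals $p_i\psi(\bar u_i)$. For $i>\bar k$, Lemma~\ref{lem:cross} then gives $\bar u_i<2N$, and hence $\bar q_i<2/x<1$.

Among the indices $i\le\bar k$, the largest $\bar q_i$ is $\bar q_1$. Suppose that $\bar k\ge1$ and $\bar u_1>x$. By~\eqref{eq:q},
\begin{equation}\label{eq:up}
\frac{\nu_{\bar k}}{x}=p_1g(N,\bar u_1)<p_1g(N,x)=p_12^{N-1}e^{-x/2}g(N,x/2).
\end{equation}
Let $\ell=\lceil2C\rceil$. Since $\sum_i\bar u_i=Cx$, some $i\le\ell$ has $\bar u_i\le x/2$. If $i\le\bar k$, then~\eqref{eq:q} gives $\nu_{\bar k}/x\ge p_ig(N,\bar u_i)\ge p_\ell\,g(N,x/2)$. If $i>\bar k$, it gives $\nu_{\bar k}/x\ge p_ie^{-\bar u_i/N}/N\ge p_\ell/(e^2N)$. Since $g(N,\cdot)\le1/e$ for $N\ge2$, in both cases
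\[
\frac{\nu_{\bar k}}{x}\ge\frac{p_\ell\,g(N,x/2)}{eN}.
\]
Combining this with~\eqref{eq:up}, and using $eN/2\le e^{N/2}$, we get
\[
e^{x/2}<\frac{eN}{2}\,2^N\,\frac{p_1}{p_\ell}\le e^{3N/2}\,\frac{p_1}{p_\ell}.
\]
This contradicts~\eqref{eq:dense}.
\end{proof}

For Zipf popularities with exponent $s$, the second condition in~\eqref{eq:dense} reads $x\ge3N+2s\log\lceil2C\rceil$. The optimal policy can also be implemented so that no cache is far above the average. Apply the sampling scheme of \cite[Fact~1]{BG} to the two classes of files separately. Every cache then holds at most $\lceil\sum_{i\le\bar k}\bar q_i\rceil+N\lceil\sum_{i>\bar k}\bar q_i\rceil<C+N+1$ chunks.

\subsection{Optimal solution in sparse networks}

Let $x_0=2.5128\ldots$ be the positive root of $1+x=e^{x/2}$. Thus $Q(2,x_0)=e^{-x_0/2}$.

\begin{theorem}\label{th:sparse}
Let $x\le x_0$ and $C<LN$. For every $N$ and all popularities, it is optimal to store file $i$ whole with probability
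\[
\bar q_i=\min\Big\{1,\ \frac1x\log^+\frac{p_ix}{N\nu}\Big\},
\]
where $\nu>0$ is chosen so that $N\sum_i\bar q_i=C$. For every $x>x_0$ and every even $N$, there are instances in which no whole-file policy is optimal.
\end{theorem}

\begin{proof}
We first check that
\begin{equation}\label{eq:x0}
Q(j,x_0)\ge e^{-x_0/j}\qquad\text{for all real }j\ge2 .
\end{equation}
For $j\ge x_0$ this follows from Lemma~\ref{lem:rho}(iii) with $m=x_0/j\le1$. At $j=2$ equality holds, so for $2\le j\le x_0$ it suffices to compare derivatives. By Lemma~\ref{lem:rho}, $\rho(j,x_0)\ge\rho(x_0,x_0)>1$. By log-convexity, $\Gamma(j)\le2^{j-2}\le x_0^{j-2}$. So the left side of~\eqref{eq:x0} has derivative at least $g(j,x_0)\ge x_0e^{-x_0}$. With $m=x_0/j\le x_0/2<2$, the right side has derivative
\[
\frac{m^2e^{-m}}{x_0}\le\frac{x_0}{4}e^{-x_0/2}=\frac{1+x_0}{4}\,x_0e^{-x_0}<x_0e^{-x_0}.
\]
This proves~\eqref{eq:x0}.

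For any policy, write $S_i=N\Pi_t+S'$, where $t\ge0$ and $S'$ has jump sizes less than $N$. Let $m=\E S'/N$. Then $t+m=xc_i/N$ and $\Pe(i)=e^{-t}\Pr\{S'<N\}$. The total rate of $S'$ is at most $x_0$.

We claim that $\Pr\{S'<N\}\ge e^{-m}$. This is trivial if $m=0$. If $0<m<x_0/2$, it follows from~\eqref{eq:x0} and Theorem~\ref{th:cp} with $j=x_0/m$. If $m\ge x_0/2$, note that $S'$ needs at least two jumps to reach $N$, so the probability is at least $Q(2,x_0)\ge e^{-m}$.

Hence $\Pe(i)\ge e^{-xc_i/N}$, and it suffices to consider whole-file policies. For these the problem is that of \cite[Theorem~3]{ABG} with capacity $C/N$. The stated $\bar q_i$ minimizes $p_ie^{-xq}+\nu Nq$ over $q\in[0,1]$, and $\bar q$ uses the full capacity, so it is optimal.

Finally, let $x>x_0$ and let $N$ be even. Take equal popularities and $C=LN/2$. By convexity, the best whole-file policy has miss probability $e^{-x/2}$. Storing $N/2$ chunks of every file in every cache gives $(1+x)e^{-x}$, which is smaller.
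\end{proof}

\section{Numerical Evaluation}
\label{sec:numerical}

The crossing points of Lemma~\ref{lem:cross} for small $N$ are $\mu_2\approx2.51$, $\mu_3\approx3.62$ and $\mu_4\approx4.71$. A file is worth splitting only if the client sees more than $\mu_N$ of its chunks on average.

The optimal policy can use both kinds of allocation. Take $N=2$, $L=2$, $p=(0.9,0.1)$, $C=1$ and $x=5$. Then $V_0\approx0.172$, $V_1\approx0.133$ and $V_2\approx0.156$, and $q^{(1)}\approx(0.923,0.039)$. These probabilities are at most one, so Theorem~\ref{th:dense} applies although~\eqref{eq:dense} fails. The first file is stored as single chunks and the second is stored whole. The best deterministic allocation gives about $0.136$.

The gain over the policies of~\cite{ABG} can be large. Take equal popularities, $N=4$, $C=L/2$ and $x=20$. A deterministic allocation omits at least half of the files, so its miss probability is at least $0.5$. The best whole-file policy gives $e^{-2.5}\approx0.082$. Storing one chunk of each file with probability $1/2$ gives $Q(4,10)\approx0.010$. This last policy is optimal by~\eqref{eq:psi}, because the tangent to $Q(4,\cdot)$ at $10$ lies below $\psi$. On $[\mu_4,\infty)$ this follows from convexity, and on $[0,\mu_4]$ the tangent is below $0.09$ while $\psi>e^{-2}$.

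\section{Discussion}
\label{sec:disc}

We have extended the optimal randomized policy of~\cite{ABG} to files of $N$ chunks, for $x\le x_0$ and whenever the probabilities of Theorem~\ref{th:dense} are at most one. In these ranges there is an optimal policy in which every cache holds $0$, $1$ or $N$ chunks of each file.

One case is left open. For intermediate $x$, a popular file may receive a budget $c>1$ that does not divide $N$ and for which $Q(N/c,x)<e^{-xc/N}$. We do not know the optimal distribution for such a file, and Corollary~\ref{cor:all} is our only result there. Our lower bounds also assume that files are coded separately and that caches choose their content independently of their positions. They do not cover codes that mix files, or coordinated placement. Finally, it would be useful to have a version of Theorem~\ref{th:cp} for the non-Poisson coverage distributions of~\cite{BG}.

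\end{document}
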